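\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\gcal}{\mathcal{G}}
\newcommand{\dist}{\mathrm{dist}}

\title{Tight Analysis of Generalization for Stochastic Gradient Descent\\ with Convex Objectives and Non-convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei and Ying (2020) extended the stability analysis of stochastic gradient descent (SGD) to problems in which the empirical risk is convex but the individual $L$-smooth losses are not. Their bounds contain a factor $C_T=\prod_{t\le T}(1+L^2\eta_t^2)$ that is absent for convex losses. We determine how far these results can be improved. Firstly, we show that $C_T$ can be replaced by $C_T^{1/2}$ and by no smaller power, even in bounds on the excess risk. The obstruction is overfitting caused by sampling noise alone. On a problem with $n$ examples, polynomial dimension and a smooth, strongly convex empirical risk, SGD with step size $n^{-1/2}$ has \emph{constant} excess risk after $3\ln n$ passes, while gradient descent and the exact empirical minimizer have excess risk at most $n^{-1/2+o(1)}$. Secondly, we find the worst-case excess risk of optimally tuned SGD up to logarithmic factors. With any nonincreasing step sizes, reaching the rate $n^{-1/2}$ takes $\widetilde\Omega(n\min\{L^2,n\})$ iterations, and this is tight. For convex losses with $L\le\sqrt n$, $n$ iterations suffice. Finally, for strongly convex objectives we show that the standard schedule loses its fast rate when the sample size is below the \emph{square} of the condition number, up to logarithmic factors.
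\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) replaces the gradient of the empirical risk by the gradient of one randomly chosen loss. Its standard convergence analysis needs only the empirical risk to be convex. The convexity of the individual losses plays no role.

The analysis of generalization is more demanding. Hardt et al.~\cite{hardt} proved that SGD is stable by showing that every update is non-expansive, which uses the convexity of each loss. Lei and Ying~\cite{leiying}, motivated by AUC maximization, gave an argument that uses only the convexity of the empirical risk. We refer to this setting as \emph{relaxed convexity}. For $1$-Lipschitz and $L$-smooth losses, $n$ examples and step sizes $\eta_1,\ldots,\eta_T$, their stability bound is
\begin{equation}\label{eq:ly}
\frac{4C_T}{n}\sum_{t=1}^T\eta_t+2\Big(\frac{C_T}{n}\sum_{t=1}^T\eta_t^2\Big)^{1/2},\qquad C_T=\prod_{t=1}^T(1+L^2\eta_t^2).
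\end{equation}
If $L^2\sum_t\eta_t^2$ is treated as a constant, this gives the same rates and iteration counts as for convex losses.

However, $C_T$ grows exponentially. With $L=1$ and $\eta_t=n^{-1/2}$, the bound \eqref{eq:ly} is vacuous after $O(\ln n)$ passes over the data, whereas the bound for convex losses lasts for $o(\sqrt n)$ passes. One may suspect that this is an artifact of the proof. Gradient descent on the same problem needs no such factor, and even an unstable algorithm may generalize well.

In this paper we show that the exponential growth is real, that it is reflected in the excess risk, and that it makes the relaxation computationally costly. Our contributions are the following.

\smallskip\noindent$\bullet$~Firstly, we improve $C_T$ to $C_T^{1/2}$ and prove that the exponent $1/2$ is optimal. For step sizes slightly below $n^{-1/2}$, the worst-case excess risk jumps from polynomially small to constant as $C_T$ passes $n$. On our hard problem both gradient descent and empirical risk minimization (ERM) are nearly optimal, so the failure is due to the sampling noise.

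\smallskip\noindent$\bullet$~Secondly, we determine the excess risk of optimally tuned SGD in terms of $n$, $T$ and $L$, up to logarithmic factors. The lower bound covers all nonincreasing step sizes. Relaxed convexity raises the number of iterations needed for the rate $n^{-1/2}$ to $\widetilde\Theta(n\min\{L^2,n\})$.

\smallskip\noindent$\bullet$~Thirdly, we consider strongly convex empirical risks. The fast rate of~\cite{leiying} uses step sizes with an offset of the order of the squared condition number. For horizons below this scale, we show that the guarantee degrades from $1/n$ to about $1/\sqrt T$.

\smallskip
Section~\ref{sec:work} reviews earlier work and Section~\ref{sec:form} fixes the setting. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds under relaxed convexity. Section~\ref{sec:strong} treats strong convexity, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

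\section{Related Work}\label{sec:work}
\textbf{Stability of SGD}. The link between stability and generalization was developed in~\cite{bousquet,shalev}, and applied to SGD with smooth losses in~\cite{hardt}. Non-smooth convex losses were treated in~\cite{leiying} and by Bassily et al.~\cite{bassily}, who obtained tight stability bounds. Lei~\cite{lei} studied non-convex and non-smooth problems. Zhang et al.~\cite{zhang} proved stability lower bounds for convex and for general non-convex smooth losses. Lower bounds on stability do not by themselves imply a large excess risk. We know of no earlier improvement of \eqref{eq:ly} under relaxed convexity, and of no lower bound separating this setting from that of convex losses.

\smallskip\noindent
\textbf{Lower Bounds on the Excess Risk}. For non-smooth convex losses, gradient descent can have excess risk $\Omega(\eta\sqrt T)$~\cite{amir,schliserman,livni}, and Burla and Livni~\cite{burla} gave a further lower bound at long horizons. The closest result to ours is due to Vansover-Hager et al.~\cite{vansover}, who proved the bound $\Omega(\eta\sqrt T)$ for SGD with replacement after order $n\ln n$ iterations. These constructions rely on non-smoothness. For smooth convex losses the growth with the horizon is at most $\eta T/n$~\cite{hardt}, and this is attained on unbounded domains~\cite{ztz}. Koren et al.~\cite{koren} showed that, for convex Lipschitz losses, $n$ iterations of SGD with replacement and a suitable averaging achieve the rate $n^{-1/2}$. Kale et al.~\cite{kale} assumed only that the population risk is convex, and showed that gradient descent and regularized ERM can then be worse than one-pass SGD. Our separation goes in the opposite direction.

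\smallskip\noindent
\textbf{Related Techniques}. Convex sums of non-convex functions have been studied as optimization problems~\cite{sdca,katyusha}. Wu et al.~\cite{wu} observed that the variance of the individual Hessians can make a minimizer unstable for SGD when it is stable for gradient descent. Our construction uses this effect together with three known devices: directions that are penalized only by unseen examples~\cite{shalev}, nearly orthogonal vectors that reduce the dimension~\cite{feldman}, and the recording of past examples in the iterate~\cite{koren,schliserman,livni}. The new ingredient is a family of indefinite Hessians that cancel on the training sample. It confines the instability to a sample-dependent subspace while keeping the empirical risk convex.

\section{Problem Formulation}\label{sec:form}
Let $S=(z_1,\ldots,z_n)$ consist of independent draws from a distribution $\mathcal D$, and let $f(\bw;z)$ be the loss of a model $\bw\in\Omega$ on an example $z$. We write
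\[
F_S(\bw)=\frac1n\sum_{i=1}^nf(\bw;z_i),\qquad F(\bw)=\ebb_z[f(\bw;z)],\qquad \bw^*\in\arg\min_{\bw\in\Omega}F(\bw).
\]
The \emph{excess risk} of an output $\hat\bw$ is $\ebb[F(\hat\bw)]-F(\bw^*)$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ denotes the Frobenius norm.

\begin{definition}[Relaxed Convexity]\label{def:class}
For $L\ge1$, the class $\pcal_{n,L}$ consists of all problems $(\Omega,f,\mathcal D)$, in any dimension, such that
\begin{enumerate}[(a)]
\item $\Omega$ is a closed Euclidean ball of radius at most $1$ centered at the origin;
\item $\|\nabla f(\bw;z)\|\le1$ and $\|\nabla f(\bw;z)-\nabla f(\bw';z)\|\le L\|\bw-\bw'\|$ for all $z$ and all $\bw,\bw'\in\Omega$;
\item with probability at least $1-1/n$, the function $F_S$ is convex on $\Omega$.
\end{enumerate}
\end{definition}

\begin{remark}
Theorem 8 of~\cite{leiying} is stated with $F_S$ convex for all $S$, but its proof uses convexity only for the sample at hand and only at the iterates. Some exceptional samples have to be allowed, since the sample $(z,\ldots,z)$ would otherwise force $f(\cdot;z)$ to be convex. Convexity with probability one is no weaker. Indeed, if non-convex losses have positive probability, then some fixed midpoint inequality fails with positive probability, and so it can fail for all $n$ examples at once. In our hard problems, $F$ is convex and $F_S$ is strongly convex for \emph{every} sample without a repeated example.
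\end{remark}

\begin{definition}[Projected SGD]
Given step sizes $\bm\eta=(\eta_1,\ldots,\eta_T)$ with $\eta_t>0$, set $\bw_1=0$ and
\begin{equation}\label{eq:sgd}
\bw_{t+1}=\Pi_\Omega\big(\bw_t-\eta_t\nabla f(\bw_t;z_{i_t})\big),
\end{equation}
where the indices $i_t$ are independent and uniform on $[n]=\{1,\ldots,n\}$. The output is $\bar\bw=\sum_{t\le T}\eta_t\bw_t/\sum_{t\le T}\eta_t$. We denote by $\ecal(\bm\eta)$ the supremum of its excess risk over $\pcal_{n,L}$.
\end{definition}

Gradient descent is defined in the same way with $\nabla F_S(\bw_t)$ in \eqref{eq:sgd}. We write $\ebb_I$ for the expectation over the indices, and
\[
\tau=\sum_{t=1}^T\eta_t,\qquad V=\sum_{t=1}^T\eta_t^2,\qquad p_T=\min\{1,T/n\},\qquad \ell=\ln n .
\]
The notations $\widetilde\Theta$ and $\widetilde\Omega$ hide absolute powers of $\ell$, which we have not tried to optimize. We use two known facts.

\begin{lemma}[{\cite[Theorem 2(a) and Lemma A.2(a)]{leiying}}; see also~\cite{nemirovski}]\label{lem:known}
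Let Parts (a) and (b) of Definition~\ref{def:class} hold.
\begin{enumerate}[(a)]
\item Let $\hat\bw$ be the output of an algorithm on $S$, and $\hat\bw^{(i)}$ its output when $z_i$ is replaced by an independent copy. Then $\ebb[F(\hat\bw)-F_S(\hat\bw)]\le\frac1n\sum_{i}\ebb\|\hat\bw-\hat\bw^{(i)}\|$.
\item If $F_S$ is convex on $\Omega$, then SGD and gradient descent satisfy $\ebb_I[F_S(\bar\bw)]-\min_\Omega F_S\le(1+V)/(2\tau)$.
\end{enumerate}
\end{lemma}

\section{Upper Bounds with Relaxed Convexity}\label{sec:upper}
We begin with the bounds that will turn out to be tight. They are proved in Appendix~\ref{app:upper}.

\smallskip\noindent
\textbf{Stability bounds}. The first bound below solves the recurrence of~\cite{leiying} more carefully. The second is known for convex losses~\cite{bassily}, and we observe that the convexity of $F_S$ is enough for it.

\begin{theorem}[Stability bounds]\label{thm:stab}
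Consider a problem in $\pcal_{n,L}$. Let $S$ and $\widetilde S$ differ in one example, and let $F_S$ be convex on $\Omega$. For all $t\le T$, the iterates of SGD on the two samples satisfy
\[
\ebb_I\|\bw_t-\tilde\bw_t\|\le\Delta:=2\min\Big\{C_T^{1/2}\Big(\frac\tau n+\sqrt{\frac Vn}\Big),\;p_T\Big(\frac\tau n+\sqrt V\Big)\Big\}.
\]
\end{theorem}

\noindent\textbf{Generalization bounds}. Adding the optimization error gives the following result, in which we include gradient descent for comparison.

\begin{theorem}[Generalization bounds]\label{thm:upper}
For all step sizes, $\ecal(\bm\eta)\le\frac{1+V}{2\tau}+\Delta+\frac4n$. If $\eta_t\le2/L$ for all $t$, then gradient descent satisfies the same bound on $\pcal_{n,L}$ with $2\tau/n$ in place of $\Delta$.
\end{theorem}

\section{Lower Bounds with Relaxed Convexity}\label{sec:lower}
Our main lower bounds come from one family of problems, constructed in Appendix~\ref{app:hard}. The problem may depend on $n$, $L$ and the step sizes, and its dimension is always polynomial in $n$.

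The idea is as follows. Give every set $A$ of $n$ examples its own block of variables $u_A$. An example outside $A$ adds a convex penalty of about $\frac\beta2\|u_A\|^2$. An example in $A$ adds an indefinite quadratic form in $u_A$, and the $n$ forms belonging to $A$ sum to zero. Suppose the sample misses $j$ members of $A$. The forms that remain uncancelled have a sum of norm $O(\sqrt j)$, while the $j$ examples outside $A$ add curvature $\beta j$. A very small ridge term therefore makes $F_S$ convex.

In the block $A=S$ the empirical risk is almost flat, but the population risk is not. Gradient descent hardly moves in this block. A step of SGD moves $u_S$ by about $L\eta\|u_S\|$ in an almost orthogonal direction, and so multiplies $\|u_S\|^2$ by about $1+L^2\eta^2$. To start the growth, the iterate records the examples it has seen, and this record triggers a small push in the block $A=S$.

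\subsection{Overfitting caused by sampling noise}
We first consider step sizes close to $n^{-1/2}$. The next theorem is proved in Appendix~\ref{app:cutoff}.

\begin{theorem}[Overfitting threshold]\label{thm:cutoff}
Fix $L\ge1$ and $\epsilon\in(0,1)$. Let $n\to\infty$, with a constant step size $\eta=n^{-1/2+o(1)}$ and $T=n^{1+o(1)}$.
\begin{enumerate}[(a)]
\item If $T\le(1-\epsilon)(L\eta)^{-2}\ln n$, then $\ecal(\bm\eta)\le n^{-\epsilon/2+o(1)}$.
\item If $T\ge(1+\epsilon)\big((L\eta)^{-2}+n\big)\ln n$, then for all large $n$ there is a problem in $\pcal_{n,L}$ on which both $\bar\bw$ and $\bw_T$ have excess risk at least $c_\epsilon/L$. Here $c_\epsilon>0$ depends only on $\epsilon$. On this problem, ERM and gradient descent with the same $\eta$ and $T$ have excess risk at most $n^{-1/2+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\eta\sqrt n\to0$, for instance if $\eta=(n\ln n)^{-1/2}$, the two thresholds agree asymptotically and the transition occurs at $C_T=n^{1+o(1)}$. It follows that Theorem~\ref{thm:upper} becomes false if $C_T^{1/2}$ is replaced by $C_T^{\alpha}$ with $\alpha<1/2$, even if a factor $n^{o(1)}$ is allowed. By Lemma~\ref{lem:known}, the same holds for Theorem~\ref{thm:stab} and for the weaker on-average model stability of~\cite{leiying}. For $L=1$ and $\eta=n^{-1/2}$, the transition lies between $(1-o(1))\ln n$ and $(2+o(1))\ln n$ passes.
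\end{remark}

\subsection{General step sizes}
We now allow any $L$ and any nonincreasing step sizes. The results of this subsection are proved in Appendix~\ref{app:general}. Define the \emph{effective horizon} $k$ to be the largest maximizer of $t\eta_t$ over $t\le T$. Constant step sizes and the schedules $\eta_t=\eta_1t^{-\vartheta}$ with $0\le\vartheta\le1$ all have $k=T$.

\begin{theorem}[Generalization lower bounds]\label{thm:general}
Let $n$ exceed an absolute constant, let $T\le n^2$, and let $\bm\eta$ be nonincreasing with effective horizon $k$. Put $\rho=\eta_k\sqrt k$. If $\sqrt n\le k\le n^2\ell^{-36}$ and $L\rho\ge\ell^7$, then
\[
\ecal(\bm\eta)\ge\ell^{-17}\,p_k\min\{\rho,1/\rho\}.
\]
\end{theorem}

\begin{remark}
Take a constant step size with $\ell^7/L\le\eta\sqrt T\le1$ and $\eta T\ge1$, where $\sqrt n\le T\le n^2\ell^{-36}$. Theorems~\ref{thm:upper} and~\ref{thm:general}, with the elementary Lemma~\ref{lem:elem}, give
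\[
\ecal(\bm\eta)=\widetilde\Theta\Big(\frac1{\eta T}+\min\Big\{1,\frac Tn\Big\}\eta\sqrt T\Big).
\]
The right-hand side does not involve $L$. Once $L^2\eta^2T$ exceeds a power of $\ln n$, smoothness therefore brings no benefit beyond logarithmic factors.
\end{remark}

To describe the best choice of step sizes, let
\[
\Psi(T)=\max\Big\{\frac1{\sqrt n},\;\frac1{\sqrt T},\;\min\Big\{\frac L{\sqrt T},\frac{\sqrt{p_T}}{T^{1/4}}\Big\}\Big\}.
\]

\begin{theorem}[Optimally tuned SGD]\label{thm:tuned}
Let $n$ exceed an absolute constant.
\begin{enumerate}[(a)]
\item For every $T$, the constant step size $\eta=1/(T\Psi(T))$ gives $\ecal(\bm\eta)\le12\Psi(T)$.
\item If $T\le n^2$, every nonincreasing $\bm\eta$ with effective horizon $k$ has $\ecal(\bm\eta)\ge\ell^{-11}\Psi(k)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Iteration complexity]\label{cor:iter}
Let $T^*(\epsilon)$ be the least $T$ for which some nonincreasing $\bm\eta$ has $\ecal(\bm\eta)\le\epsilon$. For large $n$,
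\[
T^*(\epsilon)=\begin{cases}
\widetilde\Theta(\epsilon^{-2}), & 24n^{-1/3}\le\epsilon\le1,\\[2pt]
\widetilde\Theta\big(\min\{L^2\epsilon^{-2},\epsilon^{-4}\}\big), & 12n^{-1/2}\le\epsilon<n^{-1/3}\ell^{-11}.
\end{cases}
\]
In particular, $T^*(12n^{-1/2})=\widetilde\Theta(n\min\{L^2,n\})$.
\end{corollary}

\begin{remark}
For convex losses with $L\le\sqrt n$, the choice $T=n$ and $\eta=n^{-1/2}$ gives excess risk $O(n^{-1/2})$~\cite{hardt}. In this range of $L$, relaxed convexity thus costs a factor of $L^2$ in computation, up to logarithms. Moreover, the risk under the best constant step size need not be monotone in $T$. For $L=\sqrt n$, the function $\Psi$ falls to $n^{-1/3}$ at $T=n^{2/3}$, rises to $n^{-1/4}$ at $T=n$, and reaches $n^{-1/2}$ only at $T=n^2$.
\end{remark}

\section{Lower Bounds with Relaxed Strong Convexity}\label{sec:strong}
Let $\pcal^{\rm sc}_{n,L}$ consist of the problems in $\pcal_{n,L}$ for which $F_S$ is $1$-strongly convex on $\Omega$ with probability at least $1-1/n$. With this normalization $L$ plays the role of the condition number. Lei and Ying~\cite[Theorem 11]{leiying} use
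\begin{equation}\label{eq:sc}
\eta_t=\frac2{t+t_0},\qquad\hat\bw=\frac{\sum_{t\le T}(t+t_0-1)\bw_t}{\sum_{t\le T}(t+t_0-1)},
\end{equation}
and obtain the rate $O(1/n)$ for $T\asymp n$. Their proof takes $t_0\ge4L^2$ and regards $t_0$ as a constant. The next theorem, proved in Appendix~\ref{app:strong}, shows that the scale $L^2$ is intrinsic.

\begin{theorem}\label{thm:strong}
Let $n$ exceed an absolute constant and let $n\le T\le\min\{L^2,n^2\}\ell^{-9}$. For every $t_0\ge7$, the supremum over $\pcal^{\rm sc}_{n,L}$ of the excess risk of \eqref{eq:sc} is at least $\ell^{-7}T^{-1/2}$. If in addition $t_0\le\sqrt T$, this supremum is $O(T^{-1/2})$.
\end{theorem}

\begin{remark}
ERM has excess risk $O(1/n)$ on $\pcal^{\rm sc}_{n,L}$ for every $L$ (Lemma~\ref{lem:erm}). When $L^2\ge n\ell^9$ and $T=n$, the guarantee for SGD is only the square root of this, up to logarithms.
\end{remark}

\section{Conclusions}\label{sec:concl}
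Convexity of the empirical risk is enough for gradient descent to generalize, but it does not protect SGD from its own noise. The exponential factor in the bound of~\cite{leiying} can be reduced to its square root and to no smaller power. Keeping it under control multiplies the cost of reaching the optimal rate by $\min\{L^2,n\}$, up to logarithms.

We have not determined the exact power of $n$ in the excess risk below the threshold of Theorem~\ref{thm:cutoff}, nor the constant in the threshold when $\eta\asymp n^{-1/2}$. Our dimension is a polynomial of high degree. Lower bounds in nearly linear dimension, for non-monotone step sizes, and for sampling without replacement remain open.

\appendix
\numberwithin{theorem}{section}

\section{Proofs on Upper Bounds}\label{app:upper}
We use the following fact, which holds by induction. If nonnegative numbers satisfy $x_1=0$ and $x_{t+1}^2\le(x_t+a_t)^2+b_t^2$, then
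\begin{equation}\label{eq:rec}
x_{t+1}\le\sum_{j\le t}a_j+\Big(\sum_{j\le t}b_j^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let the samples differ in the first example. Put $d_t=\bw_t-\tilde\bw_t$ and $g_t=\nabla f(\bw_t;z_{i_t})-\nabla f(\tilde\bw_t;\tilde z_{i_t})$. The vector $\ebb_{i_t}[g_t]$ is within $2/n$ of $\nabla F_S(\bw_t)-\nabla F_S(\tilde\bw_t)$, so convexity gives $\langle d_t,\ebb_{i_t}[g_t]\rangle\ge-2\|d_t\|/n$. Since projection is non-expansive,
\begin{equation}\label{eq:step}
\ebb_{i_t}\|d_{t+1}\|^2\le\|d_t\|^2+\frac{4\eta_t}n\|d_t\|+\eta_t^2\min\Big\{L^2\|d_t\|^2+\frac4n,\;4\Big\}.
\end{equation}
Let $x_t=(\ebb_I\|d_t\|^2/C_{t-1})^{1/2}$ with $C_0=1$. Using the first term in the minimum and dividing by $C_t\ge1$, we get $x_{t+1}^2\le(x_t+2\eta_t/n)^2+4\eta_t^2/n$. Now \eqref{eq:rec} gives the first bound.

For the second bound, let $J$ be the first $t$ with $i_t=1$. Then $\Pr(J\le T)\le p_T$, and $d_t=0$ for $t\le J$. Condition on $J=j$ and let $y_t^2$ be the conditional expectation of $\|d_t\|^2$. We have $y_{j+1}\le2\eta_j$. The later indices are still independent and uniform, so \eqref{eq:step} gives $y_{t+1}^2\le(y_t+2\eta_t/n)^2+4\eta_t^2$ for $t>j$. By \eqref{eq:rec}, $y_t\le2\tau/n+2\sqrt V$. Averaging over $J$ finishes the proof.
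\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The excess risk equals $\ebb[F(\bar\bw)-F_S(\bar\bw)]+\ebb[F_S(\bar\bw)-F_S(\bw^*)]$. We apply Lemma~\ref{lem:known}, and use Theorem~\ref{thm:stab} on the event that $F_S$ is convex. On the complement, which has probability at most $1/n$, both $\|\bar\bw-\bar\bw^{(i)}\|$ and $F_S(\bar\bw)-F_S(\bw^*)$ are at most $2$. This proves the bound for SGD.

If $F_S$ is convex and $\eta_t\le2/L$, the Jacobian of $\bw\mapsto\bw-\eta_t\nabla F_S(\bw)$ has norm at most $1$ almost everywhere on $\Omega$, so this map is non-expansive. Gradient descent therefore satisfies $\|d_{t+1}\|\le\|d_t\|+2\eta_t/n$, and the same argument applies.
\end{proof}

\begin{lemma}\label{lem:erm}
Consider a problem in $\pcal_{n,L}$ for which $F_S$ is $\mu$-strongly convex with probability at least $1-1/n$. Then ERM has excess risk at most $4/(\mu n)+2/n$.
\end{lemma}
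\begin{proof}
Let $\bw$ and $\bw'$ minimize $F_S$ and $F_{S'}$, where $S'$ differs from $S$ in one example. If $F_S$ is $\mu$-strongly convex, then
\[
\tfrac\mu2\|\bw-\bw'\|^2\le F_S(\bw')-F_S(\bw)\le(F_S-F_{S'})(\bw')-(F_S-F_{S'})(\bw)\le\tfrac2n\|\bw-\bw'\|.
\]
Otherwise $\|\bw-\bw'\|\le2$. The claim follows from Lemma~\ref{lem:known}(a).
\end{proof}

\section{The Hard Problems}\label{app:hard}
\subsection{Construction}
Let $N=n^3$ and let $\mathcal D$ be uniform on $[N]$. We call a sample \emph{distinct} if it has no repeated example, and then identify it with a set. A sample is distinct with probability at least $1-1/n$.

\begin{lemma}\label{lem:gamma}
There are symmetric orthogonal matrices $\gamma_1,\ldots,\gamma_N\in\rbb^{2N\times2N}$ such that $\|\sum_z\alpha_z\gamma_z\|\le8\|\alpha\|$ for all $\alpha\in\rbb^N$. In particular, $\sum_z\langle x,\gamma_zx\rangle^2\le64$ for every unit vector $x$.
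\end{lemma}
\begin{proof}
Let $O_1,\ldots,O_N$ be independent Haar distributed orthogonal $N\times N$ matrices, and put $\gamma_z=\left(\begin{smallmatrix}0&O_z\\O_z^\top&0\end{smallmatrix}\right)$. For unit vectors $x,y\in\rbb^N$, the variable $\langle x,O_zy\rangle$ is distributed as one coordinate of a uniform unit vector, so it is sub-Gaussian with variance proxy $1/N$. For a unit vector $\alpha$, the sum $\sum_z\alpha_z\langle x,O_zy\rangle$ thus exceeds $4$ with probability at most $e^{-8N}$. The unit sphere has a $\frac16$-net of size at most $13^N$, and $13^3<e^8$. Hence for some choice of the matrices the sum is at most $4$ on all triples from the net. By trilinearity its maximum $M$ over all unit triples satisfies $M\le4+M/2$. The last claim follows by taking $\alpha_z=\langle x,\gamma_zx\rangle$.
\end{proof}

\noindent\textbf{Parameters}. Fix $\delta\in(0,10^{-3}]$ and put $a=1+10\delta$. There is $K=K(\delta)>1$ with the following property. For $r=1/(8K)$ and every $s\in(0,r)$, some smooth $\phi:[0,\infty)\to[0,1]$ satisfies
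\[
\phi=1\text{ on }[s,r],\qquad\phi=0\text{ outside }(s/K,1/8),\qquad|x\phi'(x)|\le\delta,\qquad|x^2\phi''(x)|\le\delta .
\]
Indeed, one can take a function of $\ln x$ that rises and falls over two intervals of length $\ln K$.

We choose $s\in(0,r)$, numbers $\beta,\kappa,\theta\in(0,\delta]$, an integer $m\in[64\delta^{-2},n]$, and a number $\sigma$. We put $\zeta=s/(2K)$. The letter $A$ ranges over the $m$-element subsets of $[N]$, and $\chi_{A,z}=m/n-\ibb_{[z\in A]}$. We use one of two families of matrices, each with a number $\pi$ and a requirement on $\sigma$:
\begin{align}
\text{centered:}&\quad\Gamma_{A,z}=\ibb_{[z\in A]}\Big(\gamma_z-\frac1m\sum_{y\in A}\gamma_y\Big),&&\pi=\frac mn,&&\frac{200}{\beta n}\le\sigma\le\delta\sqrt\pi;\label{eq:cen}\\
\text{uncentered:}&\quad\Gamma_{A,z}=\gamma_z,&&\pi=1,&&\frac{40}{\sqrt n}\le\sigma\le\delta.\label{eq:unc}
\end{align}
Note that $\|\frac1m\sum_{y\in A}\gamma_y\|\le8/\sqrt m\le\delta$. Finally, we choose a finite family of nonempty closed convex sets $Q\subseteq\rbb^N$ with pairwise distances at least $\theta$. We call them \emph{cells}. Each cell has a \emph{label} $A(Q)$, which is an $m$-element subset of $[N]$.

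\smallskip\noindent\textbf{Building blocks}. For $u\in\rbb^{2N}$ and a symmetric matrix $\Gamma$, let
\[
q(u;\Gamma)=\tfrac12\phi(\|u\|)\langle u,\Gamma u\rangle,\qquad\psi(u)=\tfrac12(\|u\|-\zeta)_+^2 .
\]
With $\hat u=u/\|u\|$, the Hessian of $q$ is
\[
\phi\Gamma+\phi'\big(\Gamma u\hat u^\top+\hat uu^\top\Gamma\big)+\tfrac12\langle u,\Gamma u\rangle\Big(\phi''\hat u\hat u^\top+\frac{\phi'}{\|u\|}(I-\hat u\hat u^\top)\Big).
\]
Its norm is at most $(1+3\delta)\|\Gamma\|$, and it vanishes for $\|u\|\le2\zeta$. The function $\psi$ is convex and $1$-smooth, and $\nabla^2\psi\succeq I/2$ for $\|u\|\ge2\zeta$.

Fix a smooth $\Phi:\rbb\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and to $0$ on $[1/9,\infty)$. For each cell let
\[
g_Q(v,u)=\theta\,\Phi\Big(\frac{\dist^2(v,Q)+\|u\|^2}{\theta^2}\Big)\langle u,e_1\rangle .
\]
The squared distance to a closed convex set is $2$-smooth, and its gradient has norm twice the distance. Hence there is an absolute constant $c_0\ge1$ such that $g_Q$ is $c_0$-smooth and $\|\nabla g_Q\|\le c_0\theta$. Also $|g_Q|\le\theta^2$, and $g_Q$ vanishes when $\dist(v,Q)\ge\theta/3$. Near any $v$, at most one of the functions $g_Q$ is therefore nonzero.

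Let $k_0=\lceil2/\zeta^2\rceil$. Choose unit vectors $c_A\in\rbb^{d'}$ with $|\langle c_A,c_{A'}\rangle|\le\delta/k_0$ for $A\ne A'$. By Hoeffding's inequality and a union bound, normalized random sign vectors have this property with positive probability for $d'=\lceil4m(k_0/\delta)^2\ln N\rceil$. Note that $\delta/k_0<\zeta$.

\smallskip\noindent\textbf{The loss}. A model is a pair $\bw=(v,U)\in\rbb^N\times\rbb^{2N\times d'}$ with $\|\bw\|^2=\|v\|^2+\|U\|_F^2$. The domain is the unit ball, and
\begin{equation}\label{eq:loss}
f(\bw;z)=\frac\sigma2\|\bw\|^2-\kappa\langle v,e_z\rangle-\frac\sigma{4c_0}\sum_Qg_Q(v,Uc_{A(Q)})+\sum_A\Big(q(Uc_A;\Gamma_{A,z})+\beta\chi_{A,z}\psi(Uc_A)\Big).
\end{equation}
For fixed $\delta$ the dimension is polynomial in $n$ and $1/s$. We will always have $s\ge n^{-15}$. A constant may be added to make the loss nonnegative on the domain.

\begin{lemma}\label{lem:prop}
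On the unit ball, the loss \eqref{eq:loss} has the following properties.
\begin{enumerate}[(a)]
\item It is $a$-smooth and $a$-Lipschitz.
\item For every distinct sample, $F_S$ is $\frac\sigma2$-strongly convex. The same is true of $F$.
\item If $\bw=(v,uc_A^\top)$, then $F(\bw)-F(\bw^*)\ge\frac{\beta m}{8n}\|u\|^2-\theta^2-s^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
All gradients are locally Lipschitz, so it is enough to bound Hessians where they exist. Any collection of at most $k_0$ of the vectors $c_A$ has a Gram matrix of norm at most $1+\delta$. For such a collection and every matrix $X$,
\begin{equation}\label{eq:bessel}
\sum\|Xc_A\|^2\le(1+\delta)\|X\|_F^2 .
\end{equation}
Call $A$ active at $U$ if $\|Uc_A\|\ge\zeta$. Since $k_0\zeta^2\ge2$ and $\|U\|_F\le1$, \eqref{eq:bessel} shows that fewer than $k_0$ sets are active. In the last sum of \eqref{eq:loss}, the terms of inactive sets vanish near $U$. So, by \eqref{eq:bessel}, if each term has Hessian between $-b_1I$ and $b_2I$ as a function of $Uc_A$, with $b_1,b_2\ge0$, then the sum has Hessian between $-(1+\delta)b_1I$ and $(1+\delta)b_2I$. The third term of \eqref{eq:loss} is $\frac\sigma4$-smooth.

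(a) The smoothness constant is at most $\frac54\sigma+(1+\delta)\big((1+3\delta)(1+\delta)+\beta\big)\le1+8\delta$. Also $\|\nabla f(0;z)\|\le\kappa+\sigma\theta/4\le2\delta$, which gives the Lipschitz bound.

(b) Let $j=|A\setminus S|$ and $\bar\Gamma=\frac1n\sum_{z\in S}\Gamma_{A,z}$. Since $\frac1n\sum_{z\in S}\chi_{A,z}=j/n$, the term of $A$ in $F_S$ is $q(\cdot;\bar\Gamma)+\frac{\beta j}n\psi$. In the centered case $n\bar\Gamma=-\sum_{z\in A\setminus S}\Gamma_{A,z}$. This is a combination of $(\gamma_y)_{y\in A}$ whose coefficient vector is, up to sign, the centered indicator of $A\setminus S$. That vector has norm at most $\sqrt j$, so $\|\bar\Gamma\|\le8\sqrt j/n$. Where $\|u\|\ge2\zeta$, the least eigenvalue of the Hessian of the term is therefore at least
\[
\frac{\beta j}{2n}-\frac{9\sqrt j}n\ge-\frac{81}{2\beta n}\ge-0.23\sigma .
\]
Elsewhere it is nonnegative. In the uncentered case $\|\bar\Gamma\|\le8/\sqrt n$, and the least eigenvalue is at least $-9/\sqrt n\ge-0.23\sigma$. In both cases $\nabla^2F_S\succeq(\sigma-\frac\sigma4-\frac\sigma4)I$. The function $F$ is the average of $F_S$ over the distinct samples.

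(c) No set other than $A$ is active at $uc_A^\top$, because $\delta/k_0<\zeta$. The matrix $\ebb_z[\Gamma_{A,z}]$ is zero in the centered case and has norm at most $8/\sqrt N\le\sigma$ in the uncentered case. Also $\ebb_z[\chi_{A,z}]\ge m/(2n)$. Hence
\[
F(\bw)-F(\bw^*)\ge F(v,uc_A^\top)-F(v,0)\ge\frac{\beta m}{2n}\psi(u)-\theta^2 .
\]
It remains to use $\psi(u)\ge\|u\|^2/4-\zeta^2/2$ and $\zeta\le s$.
\end{proof}

\noindent\textbf{Rescaling}. For $\lambda\in(0,L]$ put $R=\min\{1,1/\lambda\}$, and consider
\begin{equation}\label{eq:scale}
f_\lambda(\bw;z)=\frac{\lambda R^2}af(\bw/R;z)\qquad\text{on the ball of radius }R.
\end{equation}
By Lemma~\ref{lem:prop} this problem belongs to $\pcal_{n,L}$, and its empirical risk is $\frac{\lambda\sigma}{2a}$-strongly convex on distinct samples. The iterates of SGD on $f_\lambda$ with step sizes $\eta_t$ are $R$ times those on $f$ with step sizes $h_t=\lambda\eta_t/a$. The excess risk for $f_\lambda$ is $\min\{\lambda,1/\lambda\}/a$ times that for $f$. It is thus enough to study $f$ with step sizes $h_t$.

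\subsection{Dynamics of SGD}
Fix a distinct sample $S$. Define $v_1=0$ and
\begin{equation}\label{eq:v}
v_{t+1}=(1-\sigma h_t)v_t+\kappa h_te_{z_{i_t}}.
\end{equation}
We will choose the cells so that the following holds for some time $T_0\ge1$.
\begin{itemize}
\item[(C)] For every index sequence and every $t\le T$, the vector $v_t$ lies in a cell or is at distance at least $\theta$ from all cells. No cell is visited before time $T_0$. All cells visited along one index sequence have the same label $A$, and $A\subseteq S$.
\end{itemize}
Let $u_t=0$ up to and including the time of the first visit to a cell. From that time on, let
\begin{equation}\label{eq:u}
u_{t+1}=u_t-h_t\Big(\sigma u_t+\nabla q(u_t;\Gamma_{A,z_{i_t}})+\beta\chi_{A,z_{i_t}}\nabla\psi(u_t)-b_t\Big),
\end{equation}
where $b_t=\frac\sigma{4c_0}\nabla_ug_Q(v_t,u_t)$ if $v_t$ lies in a cell $Q$, and $b_t=0$ otherwise. We freeze $u_t$ as soon as $\|u_t\|>1/2$. The definition of $g_Q$ gives
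\begin{equation}\label{eq:b}
\|b_t\|\le\frac{\sigma\theta}4,\qquad b_t=0\ \text{ if }\|u_t\|\ge\frac\theta3,\qquad b_t=\frac{\sigma\theta}{4c_0}e_1\ \text{ if $v_t$ is in a cell and }\|u_t\|\le\frac\theta4 .
\end{equation}

Let $\gcal$ be the event that $\|v_t\|\le1/2$ and $\|u_t\|\le1/2$ for all $t\le T$. On $\gcal$, the iterates of SGD are exactly
\begin{equation}\label{eq:traj}
\bw_t=(v_t,u_tc_A^\top),\qquad t\le T,
\end{equation}
where the second component is zero as long as $A$ is undefined. This follows by induction, because $\nabla_vg_Q$ vanishes for $v\in Q$, no set other than $A$ is active, and the projection does not act.

Write $\ebb_t$ for the expectation given $i_1,\ldots,i_{t-1}$. The label $A$ is determined by the time \eqref{eq:u} starts. Since $A\subseteq S$,
\begin{equation}\label{eq:means}
\ebb_t[\chi_{A,z_{i_t}}]=0,\qquad\ebb_t[\chi_{A,z_{i_t}}^2]=\frac mn\Big(1-\frac mn\Big),\qquad\big\|\ebb_t[\Gamma_{A,z_{i_t}}]\big\|\le\frac\sigma5 .
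\end{equation}
In the centered case the last expectation is zero.

The next lemma shows that once $\|u_t\|$ reaches $4s$, the noise carries it to a constant size, and that averaging does not undo this.

\begin{lemma}[Amplification]\label{lem:amp}
Let $T_0\le T'<T_1\le T$, and let $h_t\le\delta$ for $t\ge T_0$. Let $\omega_1,\ldots,\omega_T$ be nonnegative weights with sum $1$, put $W_j=\sum_{t\ge T_j}\omega_t$ for $j=0,1$, and assume $W_1>0$. Let $\nu=\min\{t:\|u_t\|\ge4s\}$. Suppose that for every distinct sample, (C) holds and
\begin{enumerate}[(i)]
\item $\Pr(\nu\le T')\ge3/4$, and $\|b_t\|\le\delta\pi h_ts$ for all $t\ge\nu$;
\item $(1-11\delta)\pi\sum_{T'\le t<T_1}h_t^2\ge2\ln(1/s)$;
\item $\displaystyle\varepsilon:=\sigma\sum_{t=T_0}^Th_t+\Big(4\beta^2\Big(1-\frac mn\Big)\sum_{t=T_0}^Th_t^2+\Pr\big(\max_{t\le T}\|v_t\|>\tfrac12\big)\Big)^{1/2}\le\frac{rW_1}{6W_0}$.
\end{enumerate}
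Then the excess risk of $\sum_t\omega_t\bw_t$ is at least $\frac{r^2}{600}\frac{\beta m}nW_1^2-\theta^2-s^2$.
\end{lemma}
\begin{proof}
Fix a distinct sample, and abbreviate $\Gamma_t=\Gamma_{A,z_{i_t}}$ and $\chi_t=\chi_{A,z_{i_t}}$. By \eqref{eq:u},
\begin{equation}\label{eq:jump}
\|u_{t+1}-u_t\|\le h_t(2\|u_t\|+\|b_t\|).
\end{equation}
In particular $\|u_t\|\le1$ for all $t$. We write $\nabla\psi(u_t)=\xi_tu_t$, where $\xi_t\in[0,1]$ depends only on $u_t$.

\smallskip\emph{Step 1: growth.} Suppose $t\ge\nu$ and $s\le\|u_t\|\le r$. Put $h=h_t$ and $\hat u=u_t/\|u_t\|$. Then
\[
u_{t+1}=\|u_t\|(\hat u-hy),\qquad y=\Gamma_t\hat u+(\beta\chi_t\xi_t+\sigma)\hat u-b_t/\|u_t\|,\qquad\|y\|\le2 .
\]
Let $\iota=\ibb_{[z_{i_t}\in A]}$ in the centered case and $\iota=1$ in the uncentered case, and let $y_0=\iota\gamma_{z_{i_t}}\hat u$. By Lemma~\ref{lem:gamma},
\[
\ebb_t\|y_0\|^2=\pi,\qquad\ebb_t\langle\hat u,y_0\rangle^2\le64/n\le\delta^2m/n\le\delta^2\pi .
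\]
The difference $y-y_0$ has at most four terms, coming from the centering, from $\beta\chi_t\xi_t$, from $\sigma$ and from $b_t$. Each has conditional $L^2$ norm at most $\delta\sqrt\pi$. With \eqref{eq:means} and (i), this gives
\[
\ebb_t\|y\|^2\ge(1-8\delta)\pi,\qquad\ebb_t\langle\hat u,y\rangle^2\le25\delta^2\pi,\qquad\ebb_t\langle\hat u,y\rangle\le2\sigma+\delta\pi h .
\]
Let $X=-2h\langle\hat u,y\rangle+h^2\|y\|^2$, so that $\|u_{t+1}\|^2=(1+X)\|u_t\|^2$ and $|X|\le1/2$. We have $(1+X)^{-1}\le1-X+2X^2$ and $X^2\le8h^2\langle\hat u,y\rangle^2+8h^4\|y\|^2$. As $h\le\delta\le10^{-3}$,
\begin{align*}
\ebb_t\big[(1+X)^{-1}\big]&\le1+2h\,\ebb_t\langle\hat u,y\rangle-h^2(1-16h^2)\ebb_t\|y\|^2+16h^2\ebb_t\langle\hat u,y\rangle^2\\
&\le1+4\sigma h-(1-11\delta)\pi h^2 .
\end{align*}
Condition on the history up to time $\nu$, on the event $\nu\le T'$. Let $\nu'$ be the first $t\ge\nu$ such that $\|u_t\|\notin[s,r]$ or $t=T_1$. The last inequality shows that
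\[
Y_t=\|u_t\|^{-2}\exp\Big(\sum_{\nu\le j<t}\big((1-11\delta)\pi h_j^2-4\sigma h_j\big)\Big),
\]
stopped at $\nu'$, is a nonnegative supermartingale with $Y_\nu\le1/(16s^2)$. By (iii), $4\sigma\sum_{j\ge T_0}h_j\le\ln2$. If $\|u_{\nu'}\|\le r$, then either $\|u_{\nu'}\|<s$ or $\nu'=T_1$. In both cases $Y_{\nu'}\ge1/(2s^2)$, where we use (ii) in the second case. By Markov's inequality this has conditional probability at most $1/8$. Hence
\begin{equation}\label{eq:hit}
\Pr\big(\max_{t\le T_1}\|u_t\|>r\big)\ge\tfrac34\cdot\tfrac78\ge\tfrac12 .
\end{equation}

\emph{Step 2: confinement.} Let $\Xi(x)=(x-\frac14)_+^2$, which is nondecreasing and $2$-smooth. If $\|u_t\|\le1/8$, then $\Xi(\|u_{t+1}\|)=0$ by \eqref{eq:jump}. If $1/8<\|u_t\|\le1/2$, then $\nabla q$ and $b_t$ vanish, and $\|u_{t+1}\|\le(1-h_t\beta\chi_t\xi_t)\|u_t\|$. If $\|u_t\|>1/2$, the process is frozen. By \eqref{eq:means}, in all three cases
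\[
\ebb_t\,\Xi(\|u_{t+1}\|)\le\Xi(\|u_t\|)+\tfrac14\beta^2(1-m/n)h_t^2 .
\]
If $\|u_t\|>1/2$ for some $t\le T$, then $\Xi(\|u_T\|)>1/16$. Summing from $T_0$ and applying Markov's inequality, we obtain
\begin{equation}\label{eq:bad}
\sigma\sum_{t=T_0}^Th_t+\Pr(\gcal^c)^{1/2}\le\varepsilon .
\end{equation}

\emph{Step 3: averaging.} Write $u_t=M_t+D_t$ with $D_t=\sum_{j<t}\ebb_j[u_{j+1}-u_j]$, so that $M_t$ is a martingale. All three vectors vanish for $t\le T_0$. By \eqref{eq:u}, \eqref{eq:b} and \eqref{eq:means},
\[
\|D_t\|\le\sigma\sum_{j=T_0}^Th_j\le r/6 .
\]
Doob's maximal inequality and \eqref{eq:hit} now give $\ebb\|M_{T_1}\|^2\ge\frac12(r/2)^2$. Martingale increments are orthogonal, and therefore
\[
\ebb\Big\|\sum_t\omega_tM_t\Big\|^2=\sum_{j\ge2}\Big(\sum_{t\ge j}\omega_t\Big)^2\ebb\|M_j-M_{j-1}\|^2\ge W_1^2\,\ebb\|M_{T_1}\|^2\ge\frac{r^2W_1^2}9 .
\]
The vector $\bar u=\sum_t\omega_tu_t$ has norm at most $W_0$. By the triangle inequality in $L^2$ and \eqref{eq:bad},
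\[
\big(\ebb[\ibb_{\gcal}\|\bar u\|^2]\big)^{1/2}\ge\frac{rW_1}3-W_0\varepsilon\ge\frac{rW_1}6 .
\]
On $\gcal$ we apply \eqref{eq:traj} and Lemma~\ref{lem:prop}(c). Off $\gcal$, and for samples that are not distinct, we use $F-F(\bw^*)\ge0$. A sample is distinct with probability at least $1/2$, and $2\cdot8\cdot36\le600$. The claim follows.
\end{proof}

\section{Proofs on Lower Bounds with Relaxed Convexity}
\subsection{The overfitting threshold}\label{app:cutoff}
\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
We have $\tau=n^{1/2+o(1)}$ and $V=n^{o(1)}$. In Part (a), $C_T\le\exp(L^2\eta^2T)\le n^{1-\epsilon}$, and the claim follows from Theorem~\ref{thm:upper}.

For Part (b), take $\delta=\epsilon/1000$ and $\lambda=L$ in \eqref{eq:scale}, so that $h=L\eta/a$. We use the centered matrices with $m=n$, and hence $\pi=1$. Set
\[
\beta=\delta,\qquad\sigma=\frac1{hT\ell},\qquad\kappa=\sqrt n\,\sigma,\qquad\theta=\frac{\kappa h}2,\qquad s=\frac{\sigma\theta}{4\delta h}.
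\]
Each of $h,\sigma,\theta,s$ is $n^{-1/2+o(1)}$. The hypothesis gives $T\ge n$ and $h^2T\ge\ell/a^2$, so $\kappa\le1/\ell$ and $s/\theta\to0$. Thus the requirements on the parameters hold for large $n$. For each $n$-element set $A$ we use the cell
\[
Q_A=\big\{v:\ \langle v,e_z\rangle\ge\theta\text{ for }z\in A,\ \ \langle v,e_z\rangle=0\text{ for }z\notin A\big\}
\]
with label $A$. These cells have pairwise distances at least $\theta$. We apply Lemma~\ref{lem:amp} with
\[
T_0=1,\qquad T'=\lceil(1+\delta)n\ell\rceil+\lceil\delta T\rceil+1,\qquad T_1=\lceil(1-\delta)T\rceil .
\]
For both outputs $\bar\bw$ and $\bw_T$ we have $W_0=1$ and $W_1\ge\delta$.

\smallskip\emph{Condition (C).} The support of $v_t$ is the set of examples used before time $t$. Each nonzero coordinate is at least $\kappa h(1-\sigma h)^T\ge\theta$. Let $\nu_c$ be the first $t$ such that $i_1,\ldots,i_{t-1}$ cover $[n]$. For $t<\nu_c$ the vector $v_t$ is at distance at least $\theta$ from all cells, and for $\nu_c\le t\le T$ it lies in $Q_S$.

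\smallskip\emph{Condition (ii).} For large $n$,
\[
T_1-T'\ge(1-2\delta)T-(1+\delta)n\ell-3\ge(1+\epsilon/2)(L\eta)^{-2}\ell .
\]
Therefore $(1-11\delta)h^2(T_1-T')\ge(1-31\delta)(1+\epsilon/2)\ell\ge(1+\epsilon/4)\ell$, whereas $2\ln(1/s)=(1+o(1))\ell$.

\smallskip\emph{Condition (i).} By \eqref{eq:b}, $\|b_t\|\le\sigma\theta/4=\delta hs$. If $\nu_c\le t<\nu$, then $\|u_t\|<4s\le\theta/(8c_0)$. The terms $\nabla q$ and $\chi\nabla\psi$ in \eqref{eq:u} have conditional mean zero, so \eqref{eq:b} gives
\[
\ebb_t\langle u_{t+1}-u_t,e_1\rangle=h\sigma\Big(\frac\theta{4c_0}-\langle u_t,e_1\rangle\Big)\ge\frac{h\sigma\theta}{8c_0}=\frac{\delta h^2s}{2c_0}.
\]
Also $u_t=0$ for $t\le\nu_c$, and $\|u_{\min\{\nu,T\}}\|\le5s$ by \eqref{eq:jump}. By optional stopping, the expected number of times $t$ with $\nu_c\le t<\min\{\nu,T\}$ is at most $10c_0/(\delta h^2)$. A union bound gives $\Pr(\nu_c>\lceil(1+\delta)n\ell\rceil+1)\le n^{-\delta}$. Hence
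\[
\Pr(\nu>T')\le n^{-\delta}+\frac{10c_0}{\delta^2h^2T}\to0 .
\]

\emph{Condition (iii).} Let $n_i$ be the number of occurrences of $i$ among $i_1,\ldots,i_T$. Then $\max_t\|v_t\|^2\le\kappa^2h^2\sum_in_i^2$, which has expectation at most $2\kappa^2h^2T^2/n=2/\ell^2$. Since $m=n$, it follows that $\varepsilon\le(1+\sqrt8)/\ell\to0$.

\smallskip
Lemma~\ref{lem:amp} gives excess risk at least $r^2\delta^3/600-o(1)$, which the rescaling divides by $aL$. The claim on gradient descent follows from Theorem~\ref{thm:upper}. The claim on ERM follows from Lemma~\ref{lem:erm} with $\mu=L\sigma/(2a)=n^{-1/2+o(1)}$.
\end{proof}

\subsection{General step sizes}\label{app:general}
In general SGD need not see the whole sample. We therefore trigger the growth once, at a prescribed time, using some of the examples seen so far. From now on $\delta=10^{-3}$, so $r$ and $a$ are absolute constants, and $n$ is large.

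\begin{lemma}\label{lem:once}
Let $m\in[64\delta^{-2},n]$, $\beta\in(0,\delta]$ and $\sigma$ satisfy \eqref{eq:cen} or \eqref{eq:unc}, with $m\le\lceil n/8\rceil$. Let $h_t$ be nonincreasing, let $2m<T_0<T_1\le T$, and let $\omega_t,W_0,W_1$ be as in Lemma~\ref{lem:amp}. Put $P=\prod_{t<T_0}(1-\sigma h_t)$ and suppose that
\begin{gather*}
\sigma h_1\le\tfrac12,\qquad n^{-1}\le h_{T_0}\le\delta,\qquad P\ge n^{-9},\\
\pi\sum_{T_0<t<T_1}h_t^2\ge100\ell,\qquad\sigma\sum_{t=T_0}^Th_t+2\beta\Big(\sum_{t=T_0}^Th_t^2\Big)^{1/2}\le\frac{rW_1}{6W_0}.
\end{gather*}
Then the remaining parameters and the cells can be chosen so that the excess risk of $\sum_t\omega_t\bw_t$ is at least $\frac{r^2}{600}\frac{\beta m}nW_1^2-2n^{-2}$.
\end{lemma}
\begin{proof}
Set $\kappa=\sigma/2$, $\theta=\kappa h_{T_0}P/n$ and $s=h_{T_0}\sigma\theta/(16c_0)$. As $\sigma\ge1/n$, we have $n^{-15}\le s\le\theta\le1/n$. By \eqref{eq:v} the coordinates of $v_t$ are nonnegative, and their sum is the deterministic number
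\[
x_t=\tfrac12\Big(1-\prod_{j<t}(1-\sigma h_j)\Big).
\]
Thus $\|v_t\|\le1/2$ always. The increments $x_{t+1}-x_t=\kappa h_t\prod_{j<t}(1-\sigma h_j)$ are positive and nonincreasing, so $|x_t-x_{T_0}|\ge n\theta$ for $t\ne T_0$.

For each $B\subseteq[N]$ with $m\le|B|\le n$, we use the cell
\[
Q_B=\Big\{v:\ \langle v,e_z\rangle\ge\theta\text{ for }z\in B,\ \ \langle v,e_z\rangle=0\text{ for }z\notin B,\ \ \sum_z\langle v,e_z\rangle=x_{T_0}\Big\},
\]
labeled by the $m$ smallest elements of $B$. These cells are nonempty because $x_{T_0}\ge n\theta$, and their pairwise distances are at least $\theta$.

For $t\ne T_0$, the difference between $v_t$ and a point of a cell has at most $2n$ nonzero coordinates. Its norm is therefore at least $n\theta/\sqrt{2n}\ge\theta$. At time $T_0$, the support $B$ of $v_{T_0}$ is the set of examples used so far, and each nonzero coordinate is at least $\kappa h_{T_0}P\ge\theta$. So $v_{T_0}\in Q_B$ if $|B|\ge m$, and otherwise $v_{T_0}$ is at distance at least $\theta$ from all cells. This proves (C).

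While fewer than $m$ examples have been used, each draw is new with probability at least $7/8$. There are at least $2m$ draws before $T_0$, so Hoeffding's inequality gives $\Pr(|B|\ge m)\ge1-e^{-m/2}\ge3/4$. In that case \eqref{eq:b} gives $u_{T_0+1}=4se_1$. Moreover $b_t=0$ for $t>T_0$. Hence (i) of Lemma~\ref{lem:amp} holds with $T'=T_0+1$. Condition (ii) holds because $2\ln(1/s)\le30\ell$, and (iii) follows from the last hypothesis.
\end{proof}

For a nonincreasing $\bm\eta$ with effective horizon $k$ and $T\le n^2$, we have $\eta_t\ge\eta_k$ for $t\le k$ and $\eta_t\le k\eta_k/t$ for all $t$. In particular,
\begin{equation}\label{eq:tau}
\tau\le(1+\ln T)k\eta_k\le3\ell k\eta_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $k\le n\ell^{-9}$, we use the uncentered matrices and put $H=\ell$. Otherwise we use the centered matrices and put $H=\ell^6$. Take $\lambda=aH/\rho$ in \eqref{eq:scale}. Then $\lambda\le L$ and $h_k=H/\sqrt k$. Set
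\[
m=\Big\lceil\frac{\min\{k,n\}}8\Big\rceil,\qquad T_0=\Big\lceil\frac k2\Big\rceil,\qquad T_1=\Big\lceil\frac{3k}4\Big\rceil,\qquad\sigma=\frac1{\ell^3H\sqrt k},\qquad\beta=\frac1{\ell^2H}.
\]
In the uncentered case $\sigma\sqrt n\ge\ell^{1/2}$. In the centered case $\sigma\beta n=n/(\ell^{17}\sqrt k)\ge\ell$ and $\pi\ge\ell^{-9}/8$. Since $\sigma\le n^{-1/4}$, the requirement \eqref{eq:unc} or \eqref{eq:cen} holds. In both cases $\pi H^2\ge\ell^2$.

By \eqref{eq:tau} and the inequalities preceding it, $h_k\le h_{T_0}\le2h_k$ and
\[
\sigma\sum_{t=1}^Th_t\le\frac3{\ell^2},\qquad\sum_{t=T_0}^Th_t^2\le k^2h_k^2\cdot\frac2{T_0}\le4H^2,\qquad\sum_{T_0<t<T_1}h_t^2\ge\frac{H^2}5 .
\]
It follows that $\sigma h_1\le1/2$, $P\ge1/2$ and $1/n\le h_{T_0}\le\delta$. For $\omega_t=\eta_t/\tau$ we have $W_1\ge k\eta_k/(4\tau)\ge1/(12\ell)$. The left-hand side of the last hypothesis of Lemma~\ref{lem:once} is at most $7/\ell^2$, so all the hypotheses hold for large $n$.

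As $m/n\ge p_k/8$ and $p_k\ge n^{-1/2}$, the lemma gives excess risk at least $cp_k/(\ell^4H)$ for an absolute $c>0$. The rescaling multiplies this by $\min\{\lambda,1/\lambda\}/a\ge\min\{\rho,1/\rho\}/(a^2H)$. Since $H\le\ell^6$, the theorem follows.
\end{proof}

We also need some standard lower bounds, which come from linear losses.

\begin{lemma}\label{lem:elem}
Let $T\le n^2$ and let $\bm\eta$ be nonincreasing with effective horizon $k$. With $\rho=\eta_k\sqrt k$,
\[
\ecal(\bm\eta)\ge\frac1{24\ell}\max\Big\{\min\Big\{1,\frac1{\rho\sqrt k}\Big\},\ \min\Big\{1,\frac\rho{\sqrt k}\Big\},\ \frac1{\sqrt{\min\{n,k\}}}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\Omega=[-1,1]$ and $f(w;z)=-zw$ with $|z|\le1$. If $z=\min\{1,1/(2\tau)\}$ is deterministic, then $w_t\le1/2$ for all $t$ and the excess risk is at least $z/2$. With \eqref{eq:tau} this gives the first bound.

For the other two bounds, note that $F$ is linear and that the first $k$ iterates have total weight at least $1/(3\ell)$. It is therefore enough to bound the excess risk of each $w_t$ with $t\le k$.

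Let $z=-1$ with probability $1/4$ and $z=1$ otherwise. Then $F(w)-F(w^*)=(1-w)/2$. We have $w_1=0$, and a step $t<k$ with $z_{i_t}=-1$ leaves $1-w_{t+1}\ge\min\{1,\eta_k\}$. Each of the first $k$ iterates thus has excess risk at least $\min\{1,\eta_k\}/8$.

Finally, let $j=\min\{n,k\}$ and $\mu=1/(4\sqrt j)$, and let $z\in\{\pm1\}$ have mean $\pm\mu$. Then $F(w)-F(w^*)=\mu(1\mp w)$. Given the indices, $w_t$ depends on at most $j$ examples. The Kullback--Leibler divergence between the two laws of one example is at most $3\mu^2$. By Pinsker's inequality the two laws of $w_t$ are within $1/2$ in total variation, so their means differ by at most $1$. The excess risk of $w_t$, averaged over the two signs, is therefore at least $\mu/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
(a) Write $\Psi=\Psi(T)$. Here $\tau=1/\Psi\le\sqrt n$ and $\sqrt V=1/(\Psi\sqrt T)\le1$. So each of $(1+V)/(2\tau)$, $\tau/n$, $\sqrt{V/n}$ and $1/n$ is at most $\Psi$. If $\Psi\ge L/\sqrt T$, then $C_T\le e$ and $\Delta\le4\sqrt e\,\Psi$. Otherwise $\Psi\ge\sqrt{p_T}\,T^{-1/4}$, so $p_T\sqrt V\le\Psi$ and $\Delta\le4\Psi$. The claim follows from Theorem~\ref{thm:upper}.

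(b) The last bound of Lemma~\ref{lem:elem} handles the terms $n^{-1/2}$ and $k^{-1/2}$ of $\Psi(k)$. It remains to treat $B=\min\{L/\sqrt k,\sqrt{p_k}\,k^{-1/4}\}\le1$. If $k<\sqrt n$, then $B\le k^{-1/2}$. If $k>n^2\ell^{-36}$, then $B\le\ell^9n^{-1/2}$. If $L\rho<\ell^7$, then $B\le\ell^7/(\rho\sqrt k)$. In these three cases Lemma~\ref{lem:elem} suffices.

Otherwise Theorem~\ref{thm:general} applies. With $x=\min\{\rho,1/\rho\}$, it and Lemma~\ref{lem:elem} give
\[
\ecal(\bm\eta)\ge\ell^{-17}p_kx\qquad\text{and}\qquad\ecal(\bm\eta)\ge\frac1{24\ell}\min\Big\{1,\frac1{x\sqrt k}\Big\}.
\]
If $x\sqrt k\le1$, the second bound suffices. If not, the product of the two bounds gives $\ecal(\bm\eta)^2\ge B^2/(24\ell^{18})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iter}]
We have $\Psi(T)=T^{-1/2}$ for $T\le n^{2/3}$, and $\Psi(T)\le\max\{n^{-1/2},\min\{LT^{-1/2},T^{-1/4}\}\}$ for all $T$. The upper bounds follow from Theorem~\ref{thm:tuned}(a).

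For the lower bounds, let $\ecal(\bm\eta)\le\epsilon$. We may assume $T\le n^2$, since $n^2\ge\epsilon^{-4}$. Theorem~\ref{thm:tuned}(b) gives $\Psi(k)\le\epsilon':=\ell^{11}\epsilon$, and so $T\ge k\ge(\epsilon')^{-2}$. Suppose also that $\epsilon'<n^{-1/3}$, so that $k>n^{2/3}$. If $k\le n$, then $\sqrt{p_k}\,k^{-1/4}>n^{-1/3}>\epsilon'$, which forces $L/\sqrt k\le\epsilon'$. If $k>n$, then $\min\{L/\sqrt k,k^{-1/4}\}\le\epsilon'$. In both cases $k\ge\min\{L^2(\epsilon')^{-2},(\epsilon')^{-4}\}$.
\end{proof}

\section{Proofs on Lower Bounds with Relaxed Strong Convexity}\label{app:strong}
\begin{proof}[Proof of Theorem~\ref{thm:strong}]
If $t_0>T$, take $f(w;z)=\frac12(w-\frac12)^2$ on $[-\frac12,\frac12]$. Then $\frac12-w_t\ge\frac12(1-2/T)^T$ for all $t\le T$, and the excess risk is at least an absolute constant.

Let $7\le t_0\le T$. We use the centered matrices with $\delta=10^{-3}$ and
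\[
m=\lceil n/8\rceil,\qquad\beta=\ell^{-2},\qquad\sigma=\frac1{\ell^2\sqrt T},\qquad\lambda=\frac{2a}\sigma .
\]
Then $\sigma\beta n\ge\ell^{1/2}$, so \eqref{eq:cen} holds. Also $1\le\lambda\le L$ and $\lambda\sigma/(2a)=1$, so the problem \eqref{eq:scale} belongs to $\pcal^{\rm sc}_{n,L}$. The rescaled step sizes satisfy $\sigma h_t=4/(t+t_0)\le1/2$.

Put $J=\lfloor T/\ell\rfloor$, $T_0=T-2J$ and $T_1=T-J$. For $T_0\le t\le T$ we have $2\ell^2/\sqrt T\le h_t\le8\ell^2/\sqrt T$. Therefore
\[
\pi\sum_{T_0<t<T_1}h_t^2\ge\frac{\ell^3}8,\qquad\sigma\sum_{t=T_0}^Th_t+2\beta\Big(\sum_{t=T_0}^Th_t^2\Big)^{1/2}=O(\ell^{-1/2}),\qquad P\ge\prod_{t=1}^T\frac{t+3}{t+7}\ge T^{-4}\ge n^{-8}.
\]
The weights in \eqref{eq:sc} are increasing, so $W_1\ge1/\ell$ and $W_1\ge W_0/2$. Lemma~\ref{lem:once} gives excess risk at least $c\ell^{-4}$ for an absolute $c>0$. The rescaling divides this by $a\lambda=2a^2\ell^2\sqrt T$, which proves the lower bound.

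For the upper bound, suppose that $F_S$ is $1$-strongly convex with minimizer $\bw_S$, and let $d_t=\ebb_I\|\bw_t-\bw_S\|^2$. The usual one-step inequality (see~\cite{lacoste}) reads
\[
\ebb_I[F_S(\bw_t)]-F_S(\bw_S)\le\frac1{t+t_0}+\frac{t+t_0-2}4d_t-\frac{t+t_0}4d_{t+1}.
\]
We multiply by $t+t_0-1$, sum over $t$, and use Jensen's inequality. For $t_0\le\sqrt T$ this gives
\[
\ebb_I[F_S(\hat\bw)]-F_S(\bw_S)\le\frac2T+\frac{t_0^2}{2T^2}\le\frac3T .
\]
By strong convexity, $\ebb_I\|\hat\bw-\bw_S\|\le\sqrt{6/T}$. On the exceptional samples this distance is at most $2$. Since $F$ is $1$-Lipschitz, Lemma~\ref{lem:erm} bounds the excess risk by $\sqrt{6/T}+8/n=O(T^{-1/2})$.
\end{proof}

\end{document}
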